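# On the Speed of Stochastic Multi-Objective Gradient Manipulation: A Three-Halves Law for Going Beyond Scalarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient manipulation methods train a model on several objectives by changing the objective weights during training. One reason to use them is that they can reach balanced Pareto optima that no fixed weighted sum can reach. With mini-batch gradients, however, they may fail to converge, and an established remedy is to slow the weights down. In this paper, we determine how slow the weights can be. For step sizes $\eta_k$, we show that every weighting rule that converges beyond the reach of linear scalarization must move its weights by order $\eta_k^{3/2}$ per step on average, and by order $\eta_k^{3/2}\sqrt{\log k}$ at its fastest. Both orders are attained. For two objectives we also find the exact constant in the first bound. It follows that the correlation-reduced method of Zhou et al. collapses to scalarization almost surely, whichever rule it is applied to. We then give a replacement that limits the amplitude of the weight fluctuations. It converges at the single-objective rate for every rule, preserves the rule's stable equilibria, and reaches them with the least possible order of weight movement.

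## 1 Introduction

Multi-task models must serve objectives that compete for the same parameters. The simplest approach is linear scalarization, which minimizes a fixed weighted sum. Multi-objective gradient manipulation (MOGM) methods, such as MGDA [21], PCGrad [25] and CAGrad [17], recompute the weights at every step. Whether this helps has been debated [14, 24]. One clear argument in favor is that a Pareto front can have concave parts. These can contain the balanced solutions, and scalarization misses them [9, 15].

Changing the weights also carries a risk. Zhou et al. [26] showed that all three methods can fail to converge under mini-batch noise. Their remedy, CR-MOGM, averages the weights so that they vary slowly. It converges for every underlying rule and needs no extra samples or gradient buffers. It was also designed to retain the benefits of the rule, but that part of the claim was supported by intuition and experiments.

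Frozen weights give scalarization, so a basic question remains. *How much must the weights move for stochastic training to reach something that scalarization cannot, and is this compatible with convergence for every rule?* We answer both parts.

First, we prove a lower bound for all dynamic weighting rules, including rules with unlimited memory and full knowledge of the problem. Staying away from the solutions of scalarization requires an average weight movement of order $\eta_k^{3/2}$ per step and a peak movement of order $\eta_k^{3/2}\sqrt{\log k}$ (Theorem 1). CR-MOGM is below both thresholds. On a standard example, it leaves a balanced Pareto optimum at which unmodified MGDA stays.

Second, we compute the exact cost of a solution with one unstable direction, which is the situation for two objectives. It is $0.9241\ldots\times\sigma_*(a\eta_k)^{3/2}/b$ per step, where $\sigma_*$ measures the noise, $a$ the negative curvature and $b$ the conflict between the gradients (Theorem 2).

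Finally, we give a wrapper that uses one mini-batch per step and a few vectors of the size of the weights. It has the $O(n^{-1/2})$ rate for every rule, preserves stable equilibria, and matches both lower bounds (Theorem 3).

## 2 Preliminaries

### 2.1 Pareto Optimality and Scalarization

Let $F=(f^1,\dots,f^m)^\top:\mathbb R^d\to\mathbb R^m$, and let $\nabla F(x)\in\mathbb R^{d\times m}$ have the gradients as columns. Write $f_\lambda=\lambda^\top F$, and let $S_m$ be the probability simplex. Norms are Euclidean or spectral. A point is *Pareto critical* if
$$\omega(x):=\min_{\lambda\in S_m}\|\nabla f_\lambda(x)\|=0 .$$

**Definition 1 (Scalarizable set).** Let
$$\mathcal S=\{x:\ \nabla f_\lambda(x)=0\text{ and }\nabla^2f_\lambda(x)\succeq0\text{ for some }\lambda\in S_m\}.$$

This closed set contains every local minimizer of every weighted sum.

**Definition 2 (Regular optimum).** A point $x^*$ is a *regular local Pareto optimum* if, for some $\lambda^*\in S_m$ with positive entries, $\nabla f_{\lambda^*}(x^*)=0$ and $\nabla^2f_{\lambda^*}(x^*)$ is positive definite on $\ker\nabla F(x^*)^\top$.

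This is the usual second-order sufficient condition. It permits negative curvature in the directions that trade one objective against another, so regular optima can lie outside $\mathcal S$.

### 2.2 Correlation-Reduced Gradient Manipulation

Given a mini-batch gradient matrix $G_k$, a MOGM rule proposes weights $\hat\lambda_k$. For example, MGDA minimizes $\|G_k\lambda\|$ over $S_m$. CR-MOGM [26] uses
$$\lambda_k=\alpha_k\lambda_{k-1}+(1-\alpha_k)\hat\lambda_k .$$
Its prescribed schedules [26, Corollary 1 and Appendix E.6] have $\eta_k\propto k^{-1/2}$ and enforce $\|\lambda_k-\lambda_{k-1}\|=O(1/k)$.

## 3 General Framework for Dynamic Weighting

We study all algorithms of the form
$$x_{k+1}=x_k-\eta_kG_k\lambda_k,\qquad \eta_k=\eta_0(k+k_0)^{-\gamma},\qquad 0<\gamma<1,\quad k_0\ge0. \tag{1}$$
Here $G_k=\nabla F(x_k)+\Xi(x_k,\zeta_k)$, and the mini-batches $\zeta_k$ are identically distributed. Each $\zeta_k$ is independent of the history $\mathcal F_k$, which includes $x_k$ and $\lambda_{k-1}$.

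As in [26], the weights lie in a compact convex set $\Lambda\subset\{\lambda\ge0:\sum_i\lambda^i\ge1\}$. A *rule* is any $\mathcal F_{k+1}$-measurable choice of $\lambda_k\in\Lambda$. It may use the current mini-batch, the whole past, private randomness and exact knowledge of $F$.

**Assumption 1.** $F$ and its first two derivatives are bounded, and its second derivatives are Lipschitz.

**Assumption 2.** $\Xi$ is bounded and $\mathbb E\,\Xi(x,\zeta)=0$ for every $x$.

**Assumption 3.** There is $\sigma>0$ such that $\mathbb E(\mathbf e^\top\Xi(x,\zeta)\lambda)^2\ge\sigma^2$ for all $x$, all $\lambda\in\Lambda$ and all unit vectors $\mathbf e$.

As in [5], Assumption 3 is used only along directions of most negative curvature.

Put $\Delta_k=\lambda_k-\lambda_{k-1}$ and $t_k=\sum_{j\le k}\eta_j$. On the window $I_n=\{n,\dots,2n-1\}$, define
$$V_n=\sum_{k\in I_n}\|\Delta_k\|,\qquad W_n=\max_{k\in I_n}\|\Delta_k\|,\qquad T_n=\sum_{k\in I_n}\eta_k^{3/2}.$$
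Let $\pi_n(\mathcal K)$ be the fraction of $k\in I_n$ with $x_k\in\mathcal K$.

## 4 The Collapse of Slow Gradient Manipulation

**An illustrative example.** Consider the Fonseca–Fleming objectives [7] on the real line,
$$f^1(x)=1-e^{-(x-1)^2},\qquad f^2(x)=1-e^{-(x+1)^2}. \tag{2}$$
Add independent noises to the two gradients, with a common smooth symmetric density supported in $[-1/4,1/4]$.

The Pareto set is $[-1,1]$, while $\mathcal S=\{1/\sqrt2\le|x|\le1\}$ (Appendix D). At the balanced optimum $x=0$, both losses are about $0.632$. Everywhere on $\mathcal S$, one loss exceeds $0.945$.

Started at $0$, mini-batch MGDA never moves, because the two sampled gradients have opposite signs. The next theorem shows that CR-MGDA almost surely has a loss above $0.94$ at all but a vanishing fraction of its iterations.

**Theorem 1 (The three-halves law).** *Under Assumptions 1–3, let $\mathcal K$ be a compact set disjoint from $\mathcal S$, and let $\kappa=\min\{\gamma,1-\gamma\}/4$. There are $C,c>0$ such that, for every rule, almost surely for all large $n$:*

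*(a) $\pi_n(\mathcal K)\le C\,V_n/T_n+n^{-\kappa}$.*

*(b) If $W_n\le c\,\eta_n^{3/2}\sqrt{\log n}$, then $\pi_n(\mathcal K)\le n^{-\kappa}$.*

*In particular, almost every run that converges to a point outside $\mathcal S$ has $V_n=\Omega(T_n)$ and $W_n=\Omega(\eta_n^{3/2}\sqrt{\log n})$.*

The proof is in Appendix A. The exponent has a simple explanation. A saddle amplifies displacements over about $1/\eta$ steps. In that time, noise displaces the iterate by about $\sqrt\eta$, and the weights must move by a comparable amount to pull it back. This is $\eta^{3/2}$ per step. The largest displacements in a window are bigger by a factor $\sqrt{\log n}$.

For $\gamma=1/2$, the threshold in (b) is of order $n^{-3/4}\sqrt{\log n}$, far above $1/n$. This gives the following.

**Corollary 1.** *Under Assumptions 1–3, run CR-MOGM with its prescribed schedules and any underlying rule. For every compact $\mathcal K$ disjoint from $\mathcal S$, almost surely $\pi_n(\mathcal K)\le n^{-1/8}$ for all large $n$. The probability of converging to a point outside $\mathcal S$ is zero.*

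**The exact constant.** Let $\Lambda=S_m$, and let $x^*$ be a regular local Pareto optimum with $\operatorname{rank}\nabla F(x^*)=m-1$. Suppose that $\nabla^2f_{\lambda^*}(x^*)$ has one eigenvalue $-a<0$, with unit eigenvector $\mathbf e$, and that its other eigenvalues are positive. For $m=2$, eigenvalue interlacing shows that every regular optimum outside $\mathcal S$ has these properties. With $P=I-\mathbf 1\mathbf 1^\top/m$, put
$$b=\|P\nabla F(x^*)^\top\mathbf e\|,\qquad \sigma_*^2=\mathbb E(\mathbf e^\top\Xi(x^*,\zeta)\lambda^*)^2,\qquad \Gamma=\frac{y_*\sigma_*a^{3/2}}{b}.$$
Here $y_*=0.9241\ldots$ is the maximizer of Dawson's function $\operatorname{Daw}(y)=e^{-y^2}\int_0^ye^{t^2}dt$.

**Theorem 2 (Exact cost).** *In this setting, let Assumptions 1–3 hold, let $\gamma<2/3$, and let the covariance of $\Xi(x,\zeta)$ be continuous in $x$.*

*(a) For every rule, $\liminf_nV_n/T_n\ge\Gamma$ almost surely on the event $\{x_k\to x^*\}$.*

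*(b) For all $\varepsilon,\delta>0$ and all large $k_0$, some rule started at $x^*$ satisfies $x_k\to x^*$ and $\limsup_nV_n/T_n\le\Gamma+\varepsilon$ with probability at least $1-\delta$.*

The proof is in Appendix C.

**Comparison with existing results.** Hu et al. [9] characterize, in linear multi-task models, when scalarization can represent the whole Pareto front. Our theorems give the cost of reaching, under noise, optima that it misses.

Classical results on avoiding unstable equilibria [19, 20] allow square-summable perturbations. Applied to (1), they ask for $\sum_k\|\lambda_k-\lambda^*\|^2<\infty$, which CR-MOGM does not guarantee. Theorem 1 assumes no convergence of the weights or the iterates.

Our comparison of two trapped trajectories adapts the argument of Jin et al. [11] for a fixed objective. The test function in Theorem 2 comes from the smooth-fit method of singular stochastic control [1, 12]. That slow actuators cannot hold an unstable system is a familiar principle in control engineering [22].

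## 5 Amplitude-Limited Stochastic Multi-Objective Gradient Manipulation

**Algorithmic insight.** The convergence bound in [26, Theorem 3] charges every movement of the weights. By Theorem 1, on a run converging outside $\mathcal S$ that bound is at least of order $\sqrt{\eta_n}+1/(n\eta_n)\ge n^{-1/3}$. No tuning can make it certify the rate $n^{-1/2}$ there.

However, the movement that Theorem 1 requires can be an oscillation of amplitude $\sqrt\eta$. Measured from a slow anchor, such an oscillation costs only $O(\eta^2)$ per step in the descent inequality, as gradient noise does. We therefore limit the squared distance from an anchor. Two fast moving averages let the weights respond to the iterate while filtering out mini-batch jitter.

A *base rule* consists of a bounded statistic $s(x,\zeta)\in\mathbb R^q$ and a map $\Phi:\mathbb R^q\to\Lambda$. For MOGM methods, $s$ is the proposed weight vector and $\Phi$ is the projection onto $\Lambda$. For loss-based methods, $s$ is the vector of mini-batch losses. In both cases $q=m$.

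---
**Algorithm 1** Amplitude-Limited MOGM (AL-MOGM)

**Input:** step sizes $\eta_k$, gain $0<\beta\le1/\eta_1$, budget $R>0$.

**Initialize:** $x_1$, $u_1\in\mathbb R^q$, $v_1=\mu_0\in\Lambda$, $B_0=0$.

**For** $k=1,2,\dots$:

1. Update the anchor: $\mu_k=\mu_{k-1}+(v_k-\mu_{k-1})/k$.
2. If $B_{k-1}+\|v_k-\mu_k\|^2\le Rt_k$, set $\lambda_k=v_k$. Otherwise set $\lambda_k=\mu_k$.
3. Set $B_k=B_{k-1}+\|\lambda_k-\mu_k\|^2$.
4. Draw $\zeta_k$ and set $x_{k+1}=x_k-\eta_kG_k\lambda_k$.
5. Set $u_{k+1}=u_k+\beta\eta_k(s(x_k,\zeta_k)-u_k)$ and $v_{k+1}=v_k+\beta\eta_k(\Phi(u_k)-v_k)$.
---

**Convergence analysis.** Let $\bar s(x)=\mathbb E\,s(x,\zeta)$ and $\bar\lambda=\Phi\circ\bar s$. The *mean flow* of the base rule is
$$\dot x=-\nabla F(x)\bar\lambda(x).$$
We call an equilibrium $x^*$ *stable* if $\bar s$ is $C^1$ near $x^*$, $\Phi$ is $C^1$ near $\bar s(x^*)$, and the Jacobian of the vector field at $x^*$ is Hurwitz (all its eigenvalues have negative real part).

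**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) For every base rule, gain and budget, Algorithm 1 satisfies*
$$\frac1n\sum_{k=1}^n\mathbb E\,\omega(x_k)^2\le C\big(n^{\gamma-1}+(1+R)n^{-\gamma}\big),$$
*where $C$ does not depend on the base rule, $\beta$ or $R$. For $\gamma=1/2$ this is $O(n^{-1/2})$.*

*(b) Suppose that $\bar s$ and $\Phi$ are Lipschitz and that the mean flow from $x_1$ converges to a stable equilibrium $x^*$. Let $\delta>0$. If $\beta$, then $k_0$, then $R$ are chosen large enough, then with probability at least $1-\delta$,*
$$x_k\to x^*,\qquad V_n=O(T_n),\qquad W_n=O\big(\eta_n^{3/2}\sqrt{\log n}\big).$$

The constants in (b) may depend on the run. Part (b) can be applied at every regular optimum, using a smoothed Tchebycheff rule in the spirit of [16].

**Proposition 1.** *Let $x^*$ be a regular local Pareto optimum, let $\Lambda=S_m$, and let $\bar s=F$. For all large $M$, the point $x^*$ is a stable equilibrium for $\Phi(u)=\operatorname{Proj}_{S_m}\big(\lambda^*+M(u-F(x^*))\big)$.*

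Both proofs are in Appendix B. Hence both orders in Theorem 1 are tight at every regular optimum outside $\mathcal S$, for any number of objectives. In example (2), the point $0$ is stable for the MGDA rule itself (Appendix D). Thus AL-MGDA keeps the balanced optimum that CR-MGDA loses.

***Remark 1.*** The weights in Theorem 3(b) converge, and for $\gamma>2/3$ they even have finite total variation. Neither property alone implies collapse.

***Remark 2.*** The rate $O(n^{-1/2})$ is known for particular rules, through gradient tracking or double sampling [3, 4, 6, 23]. The unified analysis in [10] places conditions on the rule. Theorem 3(a), like [26], places none, and part (b) adds a preservation guarantee. Falling back to a safe update, as in step 2, is a standard device; see, for example, [8].

## 6 Conclusions

Under gradient noise, dynamic weighting separates from scalarization at a weight movement of order $\eta^{3/2}$ per step. Slower methods spend almost no time near Pareto optima outside $\mathcal S$, however their weights are chosen. Limiting the amplitude of the weights gives convergence for every rule without this loss.

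**Limitations.** The results concern SGD with bounded noise, and the movement bounds are asymptotic. The exact constant is proved for one unstable direction, and the rule approaching it knows $x^*$. Theorem 3(b) has instance-dependent parameters and covers isolated stable equilibria, which excludes the continuum of equilibria of full-batch MGDA. We report no experiments.

# Supplementary Materials

Appendix A proves Theorem 1. Appendix B proves Theorem 3 and Proposition 1. Appendix C proves Theorem 2, and Appendix D treats the example. Positive constants $C,c$ may change from line to line. For a window $I_n$, we write $\eta=\eta_n$ and $\ell=\log n$, so that $\eta/2\le\eta_k\le\eta$ on $I_n$.

We repeatedly use the following consequence of Azuma's inequality. A sum of martingale differences bounded by constants $c_j$ has norm at most $\ell(\sum_jc_j^2)^{1/2}$, except with probability $Ce^{-c\ell^2}$. By Borel–Cantelli, any polynomial number of such bounds hold simultaneously for all large $n$, almost surely.

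## A Proofs for the Collapse of Slow Gradient Manipulation

Define
$$g_k=\nabla f_{\lambda_{k-1}}(x_k),\qquad H_k=\nabla^2f_{\lambda_{k-1}}(x_k),\qquad \xi_k=\Xi(x_k,\zeta_k)\lambda_{k-1}.$$
The $\xi_k$ are bounded martingale differences, even when $\lambda_k$ depends on $\zeta_k$. The update becomes
$$x_{k+1}=x_k-\eta_k(g_k+\xi_k+G_k\Delta_k). \tag{3}$$

### A.1 Lemmas Needed for Theorem 1

**Lemma 1.** *Fix $F_0\in\mathbb R^m$. Almost surely, for all large $n$,*
$$\sum_{k\in I_n}\eta_k\|g_k\|^2\le C(\ell^2+n\eta^2)+C\Big(\eta+\max_{k\in I_n}\|F(x_k)-F_0\|\Big)V_n .$$

*Proof.* The sequence $E_k=\lambda_{k-1}^\top(F(x_k)-F_0)$ is bounded. By (3) and smoothness,
$$E_{k+1}-E_k\le-\eta_k\|g_k\|^2-\eta_kg_k^\top\xi_k+C\eta^2+C\big(\eta+\|F(x_k)-F_0\|\big)\|\Delta_k\| .$$
Sum over $I_n$. The martingale term is at most $C\ell\eta\sqrt n\le C(\ell^2+n\eta^2)$. ∎

Let $N=\lceil\ell^2/\eta\rceil$ and $\rho=\ell^{-4}$, and note that $N=o(n)$. For $n\le k\le2n-N$, call $k$ *trapped* if
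$$\max_{k\le j\le k+N}\|x_j-x_k\|\le\rho\qquad\text{and}\qquad\sum_{j=k}^{k+N-1}\|\Delta_j\|\le\rho .$$

**Lemma 2.** *Almost surely, for all large $n$, at most $C\ell^{12}(\ell^2+n\eta^2+V_n)/\eta$ of these indices are not trapped.*

*Proof.* Each step belongs to at most $N$ blocks. Hence the second condition fails for at most $NV_n/\rho$ indices.

Suppose that only the first condition fails. All partial sums of $\eta_j\xi_j$ within the block have norm at most $C\ell\eta\sqrt N\le\rho/3$. Those of $\eta_jG_j\Delta_j$ have norm at most $C\eta\rho\le\rho/3$. By (3), $\sum_j\eta_j\|g_j\|\ge\rho/3$ over the block. Cauchy–Schwarz then gives $\sum_j\eta_j\|g_j\|^2\ge\rho^2/(9\eta N)$.

The number of such indices is therefore at most $9\eta N^2\rho^{-2}\sum_{I_n}\eta_j\|g_j\|^2$. Apply Lemma 1 with $F_0=0$. ∎

By compactness, there is $a_0>0$ with the following property. For every $x\in\mathcal K$ and $\lambda\in\Lambda$, either $\|\nabla f_\lambda(x)\|\ge a_0$ or $\nabla^2f_\lambda(x)$ has an eigenvalue at most $-a_0$. Call $k$ a *saddle index* if $H_k$ has such an eigenvalue. Define the discounted movement
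$$D_k=\sum_{j=k}^{k+N-1}(1+a_0\eta/2)^{-(j-k)}\|\Delta_j\| .$$

**Lemma 3.** *There is $C_0$ such that the following holds for large $n$, $1\le u\le\sqrt\ell$ and $n\le k\le2n-N$. On the event that $k$ is a saddle index,*
$$\mathbb P\big(k\text{ is not trapped, or }D_k>u\sqrt\eta\ \big|\ \mathcal F_k\big)\ge e^{-C_0u^2}.$$

*Proof.* Work under the conditional law of the block given $\mathcal F_k$. Let $-a\le-a_0$ be the least eigenvalue of $H=H_k$, with unit eigenvector $\mathbf e$. Set
$$q_j=\prod_{i=k}^{j-1}(1+a\eta_i),\qquad w_j=\frac{\eta_j}{q_{j+1}},\qquad A_j=\frac{I-\eta_jH}{1+a\eta_j}.$$
For large $n$ we have $\|A_j\|\le1$ and $A_j\mathbf e=\mathbf e$. Also $aw_j=1/q_j-1/q_{j+1}$, and $q_j\le C$ during the first $\lceil1/\eta\rceil$ steps. Therefore
$$\sum_{i\ge j}w_i\le\frac1{aq_j},\qquad c\eta\le\sum_jw_j^2\le C\eta. \tag{4}$$
Let $M_k=0$ and $M_{j+1}=A_jM_j+w_j\xi_j$, and put
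$$Z=\mathbf e^\top M_{k+N}/\sqrt\eta=\sum_jw_j\mathbf e^\top\xi_j/\sqrt\eta .$$
By Azuma's inequality and (4), $\max_j\|M_j\|\le\ell\sqrt\eta$ except with probability $CNe^{-c\ell^2}$. Let $\mathcal B$ be the set of paths on which this bound holds, $k$ is trapped, and $D_k\le u\sqrt\eta$.

**Step 1: $Z$ is nearly constant on $\mathcal B$.** Take two paths in $\mathcal B$ and mark the second with tildes. They share $x_k$ and $\lambda_{k-1}$. Since both are trapped,
$$g_j-\tilde g_j=H(x_j-\tilde x_j)+O\big(\rho\|x_j-\tilde x_j\|+\|\lambda_{j-1}-\tilde\lambda_{j-1}\|\big).$$
By (3), the rescaled difference $y_j=(x_j-\tilde x_j)/q_j$ satisfies
$$y_{j+1}=A_jy_j-w_j(\xi_j-\tilde\xi_j)-w_jr_j,\qquad \|r_j\|\le C\rho q_j\|y_j\|+C\sum_{i=k}^j\big(\|\Delta_i\|+\|\tilde\Delta_i\|\big).$$
Let $Y=\max_j\|y_j\|$. Unrolling the recursion, exchanging sums and using (4) gives
$$\|y_j+M_j-\tilde M_j\|\le C\rho\eta NY+C(D_k+\tilde D_k)\le C\ell^{-2}Y+Cu\sqrt\eta. \tag{5}$$
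Hence $Y\le C\ell\sqrt\eta$ for large $n$, and the right side of (5) is at most $Cu\sqrt\eta$.

At the end of the block, $\|y_{k+N}\|\le2\rho/q_{k+N}\le e^{-c\ell^2}\le\sqrt\eta$. Thus $|Z-\tilde Z|\le C_1u$ for a constant $C_1$. It follows that $\mathcal B$ is disjoint from at least one of the events $\{Z>C_1u\}$ and $\{Z<-C_1u\}$.

**Step 2: neither event is too unlikely.** Let $\theta=C_2u$, with $C_2$ chosen below. For large $n$, each summand of $\theta Z$ is at most $1$ in absolute value. Using $e^t\ge1+t+t^2/4$ on $[-1,1]$, Assumption 3 and (4), we get $\mathbb Ee^{\theta Z}\ge e^{c\theta^2}$. Hoeffding's lemma gives $\mathbb Ee^{2\theta Z}\le e^{C\theta^2}$. By the Paley–Zygmund inequality,
$$\mathbb P\big(Z\ge c\theta-\theta^{-1}\log2\big)\ge\tfrac14e^{-C\theta^2}.$$
Choose $C_2$ so that this threshold exceeds $C_1u$. The same argument applies to $-Z$.

The probability in the lemma is therefore at least $\frac14e^{-C\theta^2}-CNe^{-c\ell^2}$. The second term is negligible because $u^2\le\ell$. ∎

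### A.2 Proof of Theorem 1

Fix a deterministic $u=u_n\in[1,\sqrt\ell]$. Let $J_k$ be the indicator of the event in Lemma 3, which is $\mathcal F_{k+N}$-measurable. Along each residue class modulo $N$, the variables $J_k-\mathbb E[J_k\mid\mathcal F_k]$ are martingale differences. Hence, almost surely for all large $n$,
$$e^{-C_0u^2}\,\#\{\text{saddle indices in }[n,2n-N]\}\le\sum_kJ_k+C\ell\sqrt{nN}.$$

If $x_k\in\mathcal K$ and $k$ is not a saddle index, then $\|g_k\|\ge a_0$. Lemma 1 bounds the number of these indices. Adding the last $N$ indices and applying Lemma 2, we obtain
$$\pi_n(\mathcal K)\le Ce^{C_0u^2}\left[\ell^{14}n^{-2\kappa}+\frac{\ell^{12}V_n}{n\eta}+\frac{\#\{k:D_k>u\sqrt\eta\}}n\right]. \tag{6}$$
Here we used $\sqrt\eta+(n\eta)^{-1/2}=O(n^{-2\kappa})$.

For (a), take $u=1$. Since $\sum_kD_k\le CV_n/\eta$, the count in (6) is at most $CV_n/\eta^{3/2}$. Also $\ell^{12}\sqrt\eta\le1$ for large $n$, and $T_n\le n\eta^{3/2}$. This proves (a).

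For (b), take $u=c_1\sqrt\ell$, where $c_1\le1$ and $C_0c_1^2\le\kappa/2$. We have $D_k\le CW_n/\eta$, so the count in (6) is zero when the constant $c$ in (b) is small enough. Moreover, $V_n/(n\eta)\le\sqrt{\eta\ell}$. Thus $\pi_n(\mathcal K)\le C\ell^{14}n^{-3\kappa/2}\le n^{-\kappa}$.

For the final assertion, cover the complement of $\mathcal S$ by countably many open balls whose closures avoid $\mathcal S$. A run converging into one of them eventually has $\pi_n=1$ for its closure. ∎

## B Proofs for the Convergence of AL-MOGM

### B.1 A Stability Lemma

Estimates of the following kind are classical in stochastic approximation [2, 18]. We prove the version that we need.

**Lemma 4.** *Let $\mathcal H$ be $C^1$ near $z^*$, with $\mathcal H(z^*)=0$ and a Hurwitz Jacobian there. Suppose that, whenever it lies in a neighborhood $\mathcal N$ of $z^*$, an adapted sequence obeys*
$$z_{k+1}=z_k+\eta_k(\mathcal H(z_k)+\xi_k+r_k),\qquad \mathbb E[\xi_k\mid\mathcal F_k]=0,\quad\|\xi_k\|\le C,\quad\|r_k\|\le C\sqrt{\eta_k}.$$
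*There is a neighborhood $\mathcal N'$ of $z^*$ such that the following holds for every $\delta>0$, all large $k_0$ and every $k_1$. Given $z_{k_1}\in\mathcal N'$, with probability at least $1-\delta$ the sequence stays in $\mathcal N$ from then on, and*
$$\|z_k-z^*\|^2=O(\eta_k\log k),\qquad\sum_{j\le k}\|z_j-z^*\|^2=O(t_k).$$

*Proof.* Choose an inner product, with norm $|\cdot|$, such that $\langle z-z^*,\mathcal H(z)\rangle\le-2c|z-z^*|^2$ on a ball of radius $r$ inside $\mathcal N$. Keep this $c$ fixed, and let $\mathcal N'$ be the ball of radius $r/2$.

Put $U_k=|z_k-z^*|^2$, and let $\tau$ be the first $k\ge k_1$ with $U_k>r^2$. For $k_1\le k<\tau$, absorbing $r_k$ by Young's inequality gives
$$U_{k+1}\le(1-3c\eta_k)U_k+2\eta_k\langle z_k-z^*,\xi_k\rangle+C\eta_k^2. \tag{7}$$
For large $k_0$, we have $\eta_k/\eta_{k+1}\le1+c\eta_k\le4/3$ for all $k$.

Let $\theta_k=\theta/\eta_k$, with $\theta>0$ small. By (7) and Hoeffding's lemma, on $\{k<\tau\}$,
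$$\mathbb E\big[e^{\theta_{k+1}U_{k+1}}\mid\mathcal F_k\big]\le e^{(1-c\eta_k)\theta_kU_k+C\eta_k}\le e^{\theta_kU_k}+C'\eta_k .$$
The last inequality follows by considering whether $\theta_kU_k\ge C/c$. Consequently,
$$\mathbb E\big[e^{\theta_kU_k}\mathbf 1_{\tau\ge k}\big]\le e^{\theta_{k_1}r^2/4}+C't_k .$$
Thus $\mathbb P(\tau=k)\le(1+C't_k)e^{-3\theta_kr^2/4}$, and the sum over $k$ tends to $0$ as $k_0\to\infty$. Also $\mathbb P(\theta_kU_k>3\log k,\ \tau\ge k)=O(k^{-2})$. Borel–Cantelli gives the first estimate on $\{\tau=\infty\}$.

Next divide (7) by $\eta_k$ and sum, using $1/\eta_{k+1}-1/\eta_k\le c$. On $\{\tau=\infty\}$,
$$2c\sum_{j=k_1}^kU_j\le O(1)+2\sum_{j=k_1}^k\langle z_j-z^*,\xi_j\rangle+Ct_k .$$
The martingale on the right, stopped at $\tau$, has predictable variation at most $C\sum_jU_j$. By the martingale strong law, it is $O(1)+o(\sum_jU_j)$. This gives the second estimate. ∎

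### B.2 Proof of Theorem 3

**Part (a).** Both $\lambda_k$ and $\mu_k$ are $\mathcal F_k$-measurable and lie in $\Lambda$, and $\|\mu_{k+1}-\mu_k\|\le C/k$. Smoothness and Young's inequality give
$$\mathbb E[f_{\mu_{k+1}}(x_{k+1})\mid\mathcal F_k]\le f_{\mu_k}(x_k)-\frac{\eta_k}2\|\nabla f_{\mu_k}(x_k)\|^2+C\eta_k\|\lambda_k-\mu_k\|^2+C\eta_k^2+\frac Ck .$$
Divide by $\eta_k$, take expectations and sum. Since $F$ is bounded and $\eta_k$ decreases, the function values contribute at most $C/\eta_n$. By construction, $B_n\le Rt_n$. Hence
$$\sum_{k\le n}\mathbb E\|\nabla f_{\mu_k}(x_k)\|^2\le C\Big(\frac1{\eta_n}+(1+R)t_n+\sum_{k\le n}\frac1{k\eta_k}\Big)\le C\big(n^\gamma+(1+R)n^{1-\gamma}\big).$$
Finally, $\omega(x_k)\le\|\nabla f_{\mu_k}(x_k)\|$, because the entries of $\mu_k$ sum to at least $1$.

**Part (b).** We first study the unguarded process, which always sets $\lambda_k=v_k$. Its state $z_k=(x_k,u_k,v_k)$ is a stochastic approximation with bounded noise and mean field
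$$\mathcal H(x,u,v)=\big(-\nabla F(x)v,\ \beta(\bar s(x)-u),\ \beta(\Phi(u)-v)\big).$$
Put $v^*=\bar\lambda(x^*)$ and $z^*=(x^*,\bar s(x^*),v^*)$.

**Step 1: the flow of $\mathcal H$.** We use a singular perturbation argument [13]. Constants in this step do not depend on $\beta$. Let $L>0$ be a Lipschitz constant of $\Phi$, and set
$$E=\|v-\bar\lambda(x)\|+2L\|u-\bar s(x)\| .$$
Along the flow, for almost every time,
$$\dot E\le-\tfrac\beta2E+C\|\dot x\|,\qquad \dot x=-\nabla F(x)\bar\lambda(x)+O(E).$$
Since $x^*$ is stable, there are a norm $|\cdot|$ and $r_0>0$ with the following property. Whenever $X=|x-x^*|\le r_0$, we have $\dot X\le-cX+CE$ and $\|\dot x\|\le C(X+E)$. For large $\beta$, it follows that
$$\frac d{dt}\big(X+E/\sqrt\beta\big)\le-\frac c2\big(X+E/\sqrt\beta\big)\qquad\text{whenever }X\le r_0 .$$
So $z^*$ is exponentially stable and attracts $\{X+E/\sqrt\beta<r_0\}$. An exponentially stable equilibrium of a $C^1$ field has a Hurwitz Jacobian [13, Corollary 4.3].

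The solution from $z_1$ has $v\in\Lambda$, so $\|\dot x\|\le C$ and $E(t)\le E(0)e^{-\beta t/2}+C/\beta$. By Grönwall's inequality, its $x$-component tends to the mean flow on bounded time intervals as $\beta\to\infty$. For large $\beta$, it therefore enters the attracted region and converges to $z^*$. Fix such a $\beta$.

**Step 2: the stochastic process.** Choose a time $t$ at which this solution is interior to the set $\mathcal N'$ of Lemma 4. Let $k_1$ be the first index with $t_{k_1}\ge t$.

The field $\mathcal H$ is bounded and Lipschitz on the invariant set where $u$ lies in a large ball and $v\in\Lambda$. The accumulated noise up to $k_1$ has variance $O(\eta_1)$. By Doob's inequality and the discrete Grönwall inequality, $\mathbb P(z_{k_1}\in\mathcal N')\to1$ as $k_0\to\infty$. Hence, for large $k_0$, both estimates of Lemma 4 hold with probability at least $1-\delta/2$.

On that event $x_k\to x^*$, and
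$$\|\Delta_{k+1}\|=\beta\eta_k\|\Phi(u_k)-v_k\|\le C\eta_k\|z_k-z^*\| .$$
The first estimate gives the bound on $W_n$. The second, with Cauchy–Schwarz, gives $V_n=O(\eta_n\sqrt{nt_{2n}})=O(T_n)$.

**Step 3: the guard.** The anchor $\mu_j$ is the average of $v_1,\dots,v_j$. On the same event, convexity gives $\|\mu_j-v^*\|^2=O(t_j/j)=O(j^{-\gamma})$. Therefore
$$\sup_k\frac1{t_k}\sum_{j\le k}\|v_j-\mu_j\|^2<\infty .$$
Choose $R$ so that the part of the event on which this supremum exceeds $R$ has probability at most $\delta/2$. On the remaining part, induction shows that the test in step 2 of Algorithm 1 always passes. The algorithm then coincides with the unguarded process. ∎

### B.3 Proof of Proposition 1

Write $J=\nabla F(x^*)$ and $H=\nabla^2f_{\lambda^*}(x^*)$. Near $F(x^*)$, we have $\Phi(u)=\lambda^*+MP(u-F(x^*))$. The Jacobian of the mean flow is thus $-(H+MJPJ^\top)$.

If $PJ^\top y=0$, then $J^\top y$ is a multiple of $\mathbf 1$. That multiple is $\lambda^{*\top}J^\top y=0$. Hence
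$$\ker PJ^\top=\ker J^\top, \tag{8}$$
and $H$ is positive definite on this kernel. By compactness of the unit sphere, $y^\top Hy+M\|PJ^\top y\|^2>0$ for all $y\ne0$ once $M$ is large. ∎

## C Proofs for the Exact Constant

Write $H=\nabla^2f_{\lambda^*}(x^*)$. Since $\mathbf e^\top H\mathbf e<0$, identity (8) and Definition 2 show that $b>0$.

For a function $\psi$, write
$$\mathcal L\psi(y)=\tfrac12\psi''(y)+y\psi'(y),\qquad\psi_h(y)=h\psi(y/h).$$
Define $\varphi$ by $\varphi(0)=0$, with $\varphi'=2y_*\operatorname{Daw}$ on $[-y_*,y_*]$ and $\varphi'=\operatorname{sign}$ elsewhere. We have $\operatorname{Daw}'=1-2y\operatorname{Daw}$ and $\operatorname{Daw}'(\pm y_*)=0$. So $\varphi''$ exists and is bounded and Lipschitz, and
$$|\varphi'|\le1,\qquad\mathcal L\varphi(y)=\max\{y_*,|y|\}. \tag{9}$$
Also, $\varphi_h(y)$ is Lipschitz in $h$, uniformly in $y$. The constants $C,c$ below do not depend on the parameter $\varepsilon\in(0,1)$.

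### C.1 Proof of Theorem 2(a)

Use the notation of Appendix A. Let $\nu_k$ be the sum of $\sqrt{\eta_k}$, $\|x_k-x^*\|$ and the distance between the noise covariances at $x_k$ and $x^*$. On $\{x_k\to x^*\}$ we have $\nu_k\to0$.

The rank condition makes $\nabla F(x^*)$ injective on $\mathbf 1^\perp$. Hence $\|\lambda_{k-1}-\lambda^*\|\le C(\|g_k\|+\nu_k)$, and
$$H_k=H+O(\|g_k\|+\nu_k),\qquad \mathbb E[(\mathbf e^\top H_k\xi_k)^2\mid\mathcal F_k]=a^2\sigma_*^2+O(\|g_k\|+\nu_k). \tag{10}$$
Put $g_k^+=g_k-\eta_kH_k(g_k+\xi_k)$. By (3),
$$g_{k+1}=g_k^++\nabla F(x^*)\Delta_k+O(\eta_k^2+\nu_k\|\Delta_k\|).$$

Let $h_k=\sigma_*\sqrt{a\eta_k}$ and $Q=I-\mathbf e\mathbf e^\top$. Define
$$\chi_k(g)=\sqrt{\|Qg\|^2+\eta_k},\qquad\Psi_k(g)=\varphi_{h_k}(\mathbf e^\top g)-\varepsilon\chi_k(g).$$
Since $\Delta_k=P\Delta_k$, we have $|\mathbf e^\top\nabla F(x^*)\Delta_k|\le b\|\Delta_k\|$. Therefore
$$\Psi_k(g_{k+1})\ge\Psi_k(g_k^+)-(b+C\varepsilon+C\nu_k)\|\Delta_k\|-C\eta_k^2. \tag{11}$$

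Write $r_k=\eta_k(\|g_k\|+\nu_k)(\|g_k\|+\sqrt{\eta_k})$. Expand $\varphi_{h_k}$ to second order. The remainder is $O(\eta_k^3/h_k^2)=O(\eta_k^2)$. By (9) and (10),
$$\mathbb E[\varphi_{h_k}(\mathbf e^\top g_k^+)-\varphi_{h_k}(\mathbf e^\top g_k)\mid\mathcal F_k]\ge a\eta_k\max\{y_*h_k,|\mathbf e^\top g_k|\}-Cr_k .$$
The Hessian of $\chi_k$ has norm at most $\eta_k^{-1/2}$, and $H$ is positive definite on $\mathbf e^\perp$. Thus
$$\mathbb E[\chi_k(g_k^+)-\chi_k(g_k)\mid\mathcal F_k]\le-c\eta_k\|Qg_k\|+C\eta_k^{3/2}+Cr_k .$$
Bound the maximum below by $(1-\varepsilon)y_*h_k+\varepsilon|\mathbf e^\top g_k|$, and note that $a\eta_ky_*h_k=b\Gamma\eta_k^{3/2}$. This gives
$$\mathbb E[\Psi_k(g_k^+)-\Psi_k(g_k)\mid\mathcal F_k]\ge(b\Gamma-C\varepsilon-C\nu_k)\eta_k^{3/2}+(c\varepsilon-C\nu_k)\eta_k\|g_k\|-C\eta_k\|g_k\|^2. \tag{12}$$

On $\{x_k\to x^*\}$, the middle term of (12) is eventually nonnegative. Sum (11) and (12) over $I_n$. The remaining terms are controlled as follows.

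- The boundary terms and the changes from $\Psi_k$ to $\Psi_{k+1}$ contribute $O(1)$.
- The martingale part has increments $O(\eta)$ and contributes $O(\ell\eta\sqrt n)$.
- Lemma 1 with $F_0=F(x^*)$ gives $\sum_{I_n}\eta_k\|g_k\|^2\le C(\ell^2+n\eta^2)+o(1)V_n$.

Because $\gamma<2/3$, each of $\ell^2$, $n\eta^2$ and $\ell\eta\sqrt n$ is $o(T_n)$. Hence
$$(b+C\varepsilon+o(1))V_n\ge(b\Gamma-C\varepsilon-o(1))T_n .$$
Let $\varepsilon\to0$ along a sequence. ∎

### C.2 Proof of Theorem 2(b)

**Step 1: the rule.** Put
$$a'=(1+\varepsilon)a,\qquad h_k=\sigma_*\sqrt{a'\eta_k},\qquad w=P\nabla F(x^*)^\top\mathbf e/b,\qquad p_k=\mathbf e^\top(x_k-x^*).$$
Let $\theta_0=0$. Let $\theta_k$ be the number nearest to $\theta_{k-1}$ such that
$$y_k:=b\theta_k-a'p_k\in[-y_*h_k,\ y_*h_k].$$
Use the weights $\lambda_k=\operatorname{Proj}_{S_m}(\lambda^*+\theta_kw)$. They are $\mathcal F_k$-measurable. Near $x^*$ and for large $k_0$, the projection is inactive, and $\lambda_k=\lambda^*+(a'/b)p_kw+O(\sqrt{\eta_k})$.

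The corresponding mean field has Jacobian $-H-(a'/b)\nabla F(x^*)w\mathbf e^\top$. This matrix is block triangular, with diagonal blocks $-\varepsilon a$ and $-H|_{\mathbf e^\perp}$, so it is Hurwitz. By Lemma 4, with probability at least $1-\delta$ the projection is never active and $\|x_k-x^*\|^2=O(\eta_k\log k)$. All asymptotic statements below refer to this event.

Taylor expansion gives
$$p_{k+1}=p_k-\eta_k\big(y_k+\varepsilon ap_k+\xi_k'+O(\eta_k\log k)\big).$$
The error term is $\mathcal F_k$-measurable. The $\xi_k'=\mathbf e^\top\Xi(x_k,\zeta_k)\lambda_k$ are bounded martingale differences whose conditional variances tend to $\sigma_*^2$.

Set $y_k^+=y_k-a'(p_{k+1}-p_k)$. Then $y_{k+1}$ is $y_k^+$ clipped to $[-y_*h_{k+1},y_*h_{k+1}]$. Since $\varphi'=\operatorname{sign}$ outside $[-y_*,y_*]$,
$$b\|\Delta_{k+1}\|=|y_k^+-y_{k+1}|=\varphi_{h_{k+1}}(y_k^+)-\varphi_{h_{k+1}}(y_{k+1})=O(\eta_k). \tag{13}$$
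For any $\psi$ with $\psi',\psi''$ bounded and $\psi''$ Lipschitz, a second-order expansion gives
$$\mathbb E[\psi_{h_k}(y_k^+)-\psi_{h_k}(y_k)\mid\mathcal F_k]=a'\eta_k\big[h_k\,\mathcal L\psi(y_k/h_k)+\varepsilon ap_k\,\psi'(y_k/h_k)\big]+o(\eta_k^{3/2}). \tag{14}$$
Apply (14) to $\varphi$ and sum (13). The boundary terms, the changes of $h_k$ and the martingale part are $o(T_n)$, as in Appendix C.1. Hence
$$V_n\le(1+\varepsilon)^{3/2}\Gamma T_n+C\varepsilon\sum_{k\in I_n}\eta_k|p_k|+o(T_n). \tag{15}$$
In particular, $V_n=O(\sqrt\ell\,T_n)$.

**Step 2: the sum in (15).** Define $\psi(0)=0$ and $\psi'(y)=1-e^{y_*^2-y^2}$. Then $\mathcal L\psi(y)=y$ and $\psi'(\pm y_*)=0$, and $\psi_h$ is uniformly Lipschitz in $h$. Put
$$\hat p_k=p_k+\psi_{h_k}(y_k)/a',\qquad \hat p_k^+=p_{k+1}+\psi_{h_k}(y_k^+)/a' .$$
We have $|\hat p_k-p_k|\le C\sqrt{\eta_k}$ and $|\hat p_k^+-\hat p_k|\le C\eta_k$. By (14), the terms in $y_k$ cancel:
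$$\mathbb E[\hat p_k^+-\hat p_k\mid\mathcal F_k]=-\varepsilon a\eta_kp_k\,e^{y_*^2-(y_k/h_k)^2}+o(\eta_k^{3/2}).$$
The exponential factor lies in $[1,e]$. By Young's inequality, for large $k$,
$$\mathbb E[(\hat p_k^+)^2-\hat p_k^2\mid\mathcal F_k]\le-\varepsilon a\eta_kp_k^2+C\eta_k^2. \tag{16}$$
Since $\psi'(\pm y_*)=0$, equation (13) also gives
$$|\hat p_{k+1}-\hat p_k^+|\le C\sqrt{\eta_k}\,\|\Delta_{k+1}\|+C(h_k-h_{k+1}).$$

Sum (16) over $I_n$, using $|\hat p_k|=O(\sqrt{\eta\ell})$. There are three error terms.

- The boundary terms are $O(\eta\ell)$.
- Replacing $(\hat p_k^+)^2$ by $\hat p_{k+1}^2$ costs $O(\eta\sqrt\ell\,(V_n+1))$.
- The martingale part is $O(\ell^2\eta^{3/2}\sqrt n)$. To see this, multiply its increments by the predictable indicators $\mathbf 1\{|\hat p_k|\le\ell\sqrt\eta\}$, which eventually equal $1$.

All three are $o(n\eta^2)$. Thus $\varepsilon\sum_{I_n}\eta_kp_k^2\le Cn\eta^2$ for large $n$. By Cauchy–Schwarz, $\varepsilon\sum_{I_n}\eta_k|p_k|\le C\sqrt\varepsilon\,T_n$. Now (15) gives
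$$\limsup_nV_n/T_n\le(1+\varepsilon)^{3/2}\Gamma+C\sqrt\varepsilon .$$
Taking $\varepsilon$ small proves the claim. ∎

## D Details of the Illustrative Example

**The scalarizable set.** Outside $[-1,1]$, the two derivatives in (2) have the same sign. The endpoints $\pm1$ minimize the individual objectives. For $|x|<1$, the equation $f_\lambda'(x)=0$ forces
$$\lambda^1e^{-(x-1)^2}=c(1+x),\qquad\lambda^2e^{-(x+1)^2}=c(1-x)$$
for some $c>0$. Substituting gives $f_\lambda''(x)=4c(2x^2-1)$. Hence $\mathcal S=\{1/\sqrt2\le|x|\le1\}$.

On $\mathcal S$, the larger loss is at least $1-e^{-(1+1/\sqrt2)^2}>0.945$. So Corollary 1 applies to the compact set $\{x:\max_if^i(x)\le0.94\}$.

**The mean flow of MGDA.** The mean MGDA weight is a bounded function convolved with a smooth compactly supported density, evaluated at $\nabla F(x)$. It is therefore smooth and Lipschitz.

Let $A=((f^1)'+(f^2)')/2$ and $D=(f^2)'-(f^1)'$, and let $\xi^1,\xi^2$ be the two noises. Near $0$, the sampled gradients have opposite signs, so
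$$\hat\lambda^1-\frac12=\frac{A+(\xi^1+\xi^2)/2}{D+\xi^2-\xi^1}.$$
The symmetry $(\xi^1,\xi^2)\mapsto(-\xi^2,-\xi^1)$ shows that the noise in the numerator contributes zero in expectation. The mean flow near $0$ is thus
$$\dot x=A(x)\left(\mathbb E\,\frac{D(x)}{D(x)+\xi^2-\xi^1}-1\right).$$
The factor in parentheses is positive by strict Jensen's inequality. Since $A(0)=0$ and $A'(0)=-2/e$, the point $0$ is a stable equilibrium, and Theorem 3(b) applies.
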